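# Nonsummable Perturbations of Mann's Algorithm: Divergence in Banach Spaces and a Characterization of Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liou, and Yao showed that Mann's algorithm stays weakly convergent under a strongly accretive perturbation $-\lambda_n\mu_nF(x_n)$, provided that $\sum\lambda_n\mu_n<\infty$. We study when this condition is needed. For mappings on the whole space, it is necessary in every nonsmooth Banach space. For the two versions of the algorithm that use the metric projection, Hilbert spaces are the only uniformly convex spaces of dimension at least three in which it can be weakened. In $\ell_p$, $1<p<\infty$, $p\ne2$, the version that projects last has a counterexample for every nonsummable choice of parameters, even with $F=I$ on a three-dimensional polytope. Under a monotonicity condition on the parameters, the same version in $\ell_p$ can be made to follow a prescribed Lipschitz flow in a bounded region.

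## 1. Introduction

Let $X$ be a real Banach space, $C\subset X$ a nonempty closed convex set, and $T:C\to C$ a nonexpansive mapping whose fixed point set $\mathrm{Fix}(T)$ is nonempty. Mann's algorithm [1], $x_{n+1}=\lambda_nx_n+(1-\lambda_n)Tx_n$, converges weakly in a large class of spaces [2, 3]. Its tolerance of summable errors was established by Combettes [4] and by Kim and Xu [5]. Ceng, Liou, and Yao [6] added a perturbed mapping $F$ and considered, for $C=X$,

$$x_{n+1}=\lambda_n(x_n-\mu_nFx_n)+(1-\lambda_n)(Tx_n+e_n).\tag{1.1}$$

For a proper subset $C$, they brought the iterates back with the metric projection $P_C$ in one of two ways:

$$x_{n+1}=\lambda_nP_C(x_n-\mu_nFx_n)+(1-\lambda_n)P_C(Tx_n+e_n),\tag{1.2}$$

$$x_{n+1}=P_C\big[\lambda_n(x_n-\mu_nFx_n)+(1-\lambda_n)(Tx_n+e_n)\big].\tag{1.3}$$

We call a pair of sequences $\{\lambda_n\},\{\mu_n\}\subset[0,1]$ a *schedule*. We call $F$ *admissible* if it is strongly accretive and strictly pseudocontractive as required in [6]; see (2.1).

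**Theorem 1.1** (see [6, Theorems 3.3 and 4.1]). *Let $F$ be admissible and suppose that*

(i) $\sum\lambda_n(1-\lambda_n)=\infty$;

(ii) $\sum(1-\lambda_n)\|e_n\|<\infty$;

(iii) $\sum\lambda_n\mu_n<\infty$.

*If $X$ is uniformly convex, and $X$ has Opial's property or $X^*$ has the Kadec–Klee property, then* (1.1) *converges weakly to a fixed point of $T$. If $X$ is a Hilbert space, so do* (1.2) *and* (1.3).

Condition (iii) looks removable, because nonsummable weights usually improve convergence. For $F=I-u$, algorithm (1.1) contains Halpern's iteration [7], which converges strongly in uniformly smooth spaces for suitable nonsummable weights [8, 9]. In Hilbert spaces the same holds for Yamada's hybrid steepest descent method [10] and for the projected iteration $x_{n+1}=P_C((1-\lambda_n)Tx_n)$ of Yao and Xu [11], which is (1.3) with $F=I$ and $\mu_n=1$.

We show that the need for (iii) is decided by the geometry of $X$. All of our counterexamples have $e_n=0$.

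1. In every nonsmooth space, (iii) is necessary for (1.1), even with $F=I$ (Theorem 3.1).
2. Under (i)–(iii), algorithms (1.2) and (1.3) converge weakly in all the Banach spaces of Theorem 1.1. In a uniformly convex space of dimension at least three, they tolerate some schedule violating (iii) if and only if the space is a Hilbert space (Section 4). So one may relax either the Hilbert space assumption or (iii), but in these dimensions not both.
3. In $\ell_p^4$, $1<p<\infty$, $p\neq2$, condition (iii) remains necessary for (1.3) when $F=I$ and $C$ is one fixed polytope. The same is true for (1.2) among schedules with $\mu_n\to0$ (Theorem 5.1).
4. For nonsummable schedules satisfying a monotonicity condition, (1.3) with $F=I$ diverges on a compact set in every non-Hilbert uniformly convex space of dimension at least three with a $C^2$ norm (Theorem 5.4). In $\ell_p$, $1<p<\infty$, $p\ne2$, it can follow a prescribed differential equation (Theorem 5.5).

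Items 3 and 4 are the main results. In $\ell_p$ the unprojected algorithm with $F=I$ does converge for suitable nonsummable schedules [8, 9], so the divergence is caused by the projection.

The closest earlier results that we know are Phelps's characterization of Hilbert spaces by nonexpansiveness of metric projections [12] and Stiles's work on alternating metric projections [13]. Phelps's theorem explains why the Hilbert space proofs break down. It does not decide whether the algorithms converge, and under (iii) they still do. Our characterizations rest on James's theorem [14]. The idea of alternating between two behaviors on successive scales appears in counterexamples of Kohlberg and Neyman [15] and Vigeral [16].

We use the notation

$$\alpha_n=1-\lambda_n,\qquad\beta_n=\lambda_n\mu_n,\qquad\gamma_n=\lambda_n(1-\mu_n),$$

so that $\alpha_n+\beta_n+\gamma_n=1$. From now on $e_n=0$, except in Theorem 4.1.

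## 2. Preliminaries

Let $J$ be the normalized duality map. A mapping $F:C\to X$ is *admissible* if there are $\delta,\kappa\in(0,1)$ with $\delta+\kappa\ge1$ such that, for all $x,y\in C$ and $j\in J(x-y)$,

$$\begin{aligned}\langle Fx-Fy,j\rangle&\ge\delta\|x-y\|^2,\\ \langle(I-F)x-(I-F)y,j\rangle&\ge\kappa\|(I-F)x-(I-F)y\|^2.\end{aligned}\tag{2.1}$$

These are (2.7) and (2.9) of [6], and the second makes $F$ Lipschitz. Every $F=I-u$ with $u\in X$ is admissible. Translating $C$, $T$, and $x_0$ by $-u$ turns an example with $F=I-u$ into one with $F=I$. We use this without further comment.

Write $w\perp e$ if $\|w+te\|\ge\|w\|$ for all real $t$. In a uniformly convex space, $P_C$ is single-valued and continuous. Since $\|P_Cx-x\|\le\|x-c\|$ for $c\in C$,

$$\|P_Cx-c\|\le2\|x-c\|,\qquad c\in C.\tag{2.2}$$

If $M$ is a closed subspace annihilated by some element of $J(w)$, then $w\perp M$ and $P_M(m+tw)=m$ for $m\in M$.

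Let $K$ be a closed half-space of a closed subspace $Y$, with boundary $M$. Then $P_Kx=P_Yx$ if $P_Yx\in K$, and $P_Kx=P_Mx$ otherwise. Indeed, a nearest point of $K$ outside $M$ is a local, and hence global, minimizer of the distance over $Y$.

**Lemma 2.1** (see [14]). *If $\dim X\ge3$ and $\perp$ is symmetric, then $X$ is a Hilbert space.*

**Lemma 2.2** (see [2, 3]). *Let $X$ be uniformly convex, with Opial's property or with a Kadec–Klee dual. Under* (i), *Mann's algorithm for $T:C\to C$ converges weakly to a fixed point.*

This also follows from the proof of [6, Theorem 3.3] with $\mu_n=0$ and $e_n=0$, which then uses $T$ only on $C$.

**Lemma 2.3** (cf. [17]). *Let $a_n,\zeta_n\ge0$ and $b_n\in[0,1]$, with $\sum b_n=\infty$ and $\sum\zeta_n<\infty$. If $a_{n+1}\le(1-b_n)a_n+b_nc_n+\zeta_n$, then $\limsup a_n\le\max\{0,\limsup c_n\}$.*

The next lemma lets us treat schedules with no regularity at all.

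**Lemma 2.4.** *Let $X$ be uniformly convex, or let $C=X$. Fix one of the algorithms, a schedule, a continuous $F$, and $x_0\in C$, and write $x_n^T$ for the iterates. Let $s\in X^*$ and $\sigma_0\ne\sigma_1$. Let $\mathcal T_0,\mathcal T_1$ be nonempty families of nonexpansive self-mappings of $C$, all fixing a common point. Assume that*

(a) *every member of either family is a uniform limit of members of the other;*

(b) *if $T\in\mathcal T_i$ and $x_n^T$ converges weakly to a fixed point of $T$, then $s(x_n^T)\to\sigma_i$.*

*Then there is a nonexpansive $T:C\to C$ with $\mathrm{Fix}(T)\neq\emptyset$ for which $x_n^T$ does not converge weakly to a fixed point.*

*Proof.* Suppose not. The two families have the same closure $\mathcal T$ in the complete metric $\min\{1,\sup_C\|Tx-T'x\|\}$, and every member of $\mathcal T$ has a fixed point. By induction on $n$, the map $T\mapsto x_n^T$ is continuous. Hence the sets

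$$\{T\in\mathcal T:\ |s(x_n^T)-\sigma_i|<|\sigma_0-\sigma_1|/3\text{ for some }n\ge N\},\qquad i=0,1,\quad N\geq 0,$$

are open. They are dense by (b). By Baire's theorem some $T$ lies in all of them. For this $T$ the sequence $s(x_n^T)$ diverges, a contradiction. □

## 3. The Algorithm on the Whole Space

**Theorem 3.1.** *Let $X$ be a nonsmooth Banach space, and let a schedule satisfy $\sum\beta_n=\infty$. Then there are a nonexpansive $T:X\to X$ with fixed points and an $x_0\in X$ for which* (1.1), *with $F=I$, does not converge weakly to a fixed point.*

*Proof.* Choose a unit vector $e$ and distinct $j_0,j_1\in J(e)$. These functionals are linearly independent, so there is $u$ with $j_0(u)=0$ and $j_1(u)=1$. Take $F=I-u$ and $x_0=0$.

Let $h:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $h(0)=0$. The function $se+yu\mapsto s+h(y)$ is 1-Lipschitz, because each of its increments equals the increment of a convex combination of $j_0$ and $j_1$. Therefore

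$$T_hx=\inf_{s,y}\{s+h(y)+\|x-se-yu\|\}\,e$$

is nonexpansive on $X$. It satisfies $T_h(se+yu)=(s+h(y))e$ and $\mathrm{Fix}(T_h)=\mathbb Re$.

For $i=0,1$, let $\mathcal T_i$ consist of the $T_h$ with $h(y)=iy$ near $0$. Changing $h'$ on a short interval changes $h$, and hence $T_h$, by a uniformly small amount. This gives Lemma 2.4(a).

Let $T\in\mathcal T_i$, and suppose that $x_n=s_ne+y_nu$ converges weakly to a fixed point. Then $y_n\to0$, so eventually $j_i(Tx_n)=j_i(x_n)$ and

$$j_i(x_{n+1})=(1-\beta_n)j_i(x_n)+\beta_ni.$$

Thus $j_0(x_n)=j_i(x_n)-iy_n\to i$, and Lemma 2.4 applies with the functional $j_0$. □

Theorem 1.1 covers nonsmooth spaces, such as $E\oplus_2\ell_2$ with $E$ a strictly convex nonsmooth plane. So no weakening of (iii) is possible in its first assertion.

## 4. The Algorithms on Convex Subsets

We begin with two positive results, both obtained by standard arguments.

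**Theorem 4.1.** *Let $X$ be as in Lemma 2.2 and let $F:C\to X$ be Lipschitz. Under* (i)–(iii), *both* (1.2) *and* (1.3) *converge weakly to a fixed point of $T$.*

*Proof.* Put $M_n=\lambda_nI+\alpha_nT$. For either algorithm, (2.2) gives

$$\|x_{n+1}-M_nx_n\|\le\varepsilon_n:=2\beta_n\|Fx_n\|+2\alpha_n\|e_n\|.$$

For $q\in\mathrm{Fix}(T)$ and a suitable constant $L$, it follows that

$$1+\|x_{n+1}-q\|\le(1+L\beta_n+2\alpha_n\|e_n\|)(1+\|x_n-q\|).$$

Hence $\{x_n\}$ is bounded and $\sum\varepsilon_n<\infty$.

The exact Mann sequence started from $x_k$ at time $k$ stays within $\sum_{i\ge k}\varepsilon_i$ of $\{x_n\}$. By Lemma 2.2 it converges weakly to some $q_k\in\mathrm{Fix}(T)$. Every weak cluster point of $\{x_n\}$ is therefore within $\sum_{i\ge k}\varepsilon_i$ of $q_k$. Letting $k\to\infty$ shows that there is only one such point and that it lies in $\mathrm{Fix}(T)$. □

**Proposition 4.2** (cf. [10]). *Let $X$ be a Hilbert space and $F$ admissible. If $\mu_n=o(1-\lambda_n)$ and $\sum\beta_n=\infty$, then* (1.2) *and* (1.3) *converge strongly to a fixed point of $T$.*

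*Proof.* Since $F$ is strongly monotone and Lipschitz, there is $x^*\in\mathrm{Fix}(T)$ with $\langle Fx^*,q-x^*\rangle\ge0$ for all $q\in\mathrm{Fix}(T)$. Put $d_n=\|x_n-x^*\|^2$. Let $v_n=P_C(x_n-\mu_nFx_n)$ for (1.2), and $v_n=x_n-\mu_nFx_n$ for (1.3). In both cases

$$d_{n+1}\le\lambda_n\|x_n-\mu_nFx_n-x^*\|^2+\alpha_nd_n-\lambda_n\alpha_n\|v_n-Tx_n\|^2$$

and $\|v_n-Tx_n\|^2\ge\frac12\|x_n-Tx_n\|^2-\mu_n^2\|Fx_n\|^2$. Thus $d_{n+1}\le(1-\delta\beta_n)d_n+\beta_nc_n$, where $c_n=0$ if $\mu_n=0$, and otherwise

$$c_n=2\mu_n\|Fx_n\|^2-\delta d_n-2\langle Fx^*,x_n-x^*\rangle-\frac{\alpha_n}{2\mu_n}\|x_n-Tx_n\|^2.$$

Suppose that $c_n\ge\eta>0$ along a subsequence. Since $\|Fx_n\|^2=O(1+d_n)$, this subsequence of $\{x_n\}$ is bounded, and $x_n-Tx_n\to0$ along it. By demiclosedness, a further subsequence converges weakly to a fixed point. Along it $\limsup c_n\le0$, a contradiction. Lemma 2.3 now gives $d_n\to0$. □

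Outside Hilbert spaces, a single example rules out all nonsummable schedules.

**Theorem 4.3.** *Let $X$ be uniformly convex, of dimension at least three, and not a Hilbert space. Then there are $C$, $T$, an admissible $F$, and $x_0$ such that, for every schedule, the sequences* (1.2) *and* (1.3) *are bounded if and only if* (iii) *holds.*

*Proof.* By Lemma 2.1 and rescaling, there are nonzero $v,e$ with $v\perp e$ and $\|e-v\|<\|e\|$. Put $w=v-ce$ with $c>0$ small. Then

$$\|e-w\|<\|e\|,\qquad\|w+ce\|<\|w\|,$$

the second by strict convexity. These inequalities survive a small change of $e$ within the plane $E=\mathrm{span}\{e,w\}$. So we may assume that the norm of $E$ is differentiable at $e$ and, after scaling, that $\|e\|=1$.

Now $a=\langle w,j\rangle$ is the same for all $j\in J(e)$. Since $|1-a|\le\|e-w\|<1$, we have $0<a<2$. Let $C=\mathbb Re$, $T=I$, $x_0=e$, and $F(se)=sw/2$. As $\|e-w/2\|<1$, conditions (2.1) hold with $\delta=a/2$ and $\kappa=1-a/2$.

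The convex function $t\mapsto\|w+te\|$ is smaller at $c$ than at $0$. Hence $P_Cw=-be$ with $b>0$. Both algorithms reduce to $x_{n+1}=(1+b\beta_n/2)x_n$, and the claim follows. □

**Corollary 4.4.** *Let $X$ be uniformly convex with $\dim X\ge3$, and consider either* (1.2) *or* (1.3). *The following are equivalent.*

(a) *$X$ is a Hilbert space.*

(b) *Some schedule violating* (iii) *gives weak convergence to a fixed point for all $C$, $T$, $x_0$, and admissible $F$.*

## 5. The Case Where the Domain Is Compact and $F$ Is the Identity

Theorem 4.3 uses an unbounded domain and a specially chosen $F$. We now dispense with both. The examples below lie in finite-dimensional spaces. They persist in any uniformly convex space containing an isometric copy, so those in $\ell_p^N$ apply to $\ell_p$ and $L^p[0,1]$.

**Theorem 5.1.** *Let $1<p<\infty$, $p\ne2$. There is a three-dimensional compact polytope $C\subset\ell_p^4$ with the following property. For every schedule with $\sum\beta_n=\infty$ and every $x_0\in C$, there is a nonexpansive $T:C\to C$ for which* (1.3), *with $F=I$, does not converge to a fixed point. If $\beta_n=o(\alpha_n)$, it does not converge at all. Both statements hold for* (1.2) *if, in addition, $\mu_n\to0$.*

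*Proof.* **Step 1: the domain.** Let $Y$ be the range of

$$\xi(s,y,z)=(s+y,\ s-y,\ s+2z,\ s-2z).$$

Extend the coordinates to functionals on $\ell_p^4$ by

$$s(x)=\tfrac14\textstyle\sum_i x^{(i)},\qquad y(x)=\tfrac12(x^{(1)}-x^{(2)}),\qquad z(x)=\tfrac14(x^{(3)}-x^{(4)}).$$

Each has norm at most one and vanishes at $(1,1,-1,-1)$. Since $(1,1,-1,-1)\perp Y$, the projection $P_Y$ preserves all three. Put $g=y-z$ and

$$K=Y\cap\{g\ge0\},\qquad M=Y\cap\{g=0\},\qquad C=Y\cap\{|s|\le1,\ 0\le z\le y\le4\}.$$

Let $t=1/(p-1)$, and let $w$ be the positive multiple of $(-3^t,1,2^t,0)$ with norm $1/2$. Then $Jw$ is a multiple of $(-3,1,2,0)$. This annihilates $M=\mathrm{span}\{(1,1,1,1),(1,-1,2,-2)\}$, so $w\perp M$. Moreover,

$$\eta:=-g(w)>0,\qquad\sigma:=s(w)\ne0,$$

because $1+2^t=3^t$ only when $t=1$. Set $u_0=\xi(0,3,3)\in M$, $u=u_0+w$, and $F=I-u$.

**Step 2: the recursion.** With $b=\xi(0,1,0)$, define the continuous function $h(\tau)=P_K(u+\tau b)-\tau b$ for $\tau\ge0$. The description of $P_K$ in Section 2, together with (2.2), gives

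$$\begin{gathered}h(0)=u_0,\qquad h(\tau)=P_Yu\quad(\tau\ge\eta),\\ g(h(\tau))=-\min\{\tau,\eta\},\qquad\|h(\tau)-u_0\|\le1.\end{gathered}\tag{5.1}$$

In particular, the coordinates of $h(\tau)$ lie in $[-1,1]\times[2,4]^2$.

The map $P_K$ is positively homogeneous and commutes with translations by $M$. So for $x\in C$ and $0<\theta\le1$,

$$P_K((1-\theta)x+\theta u)=(1-\theta)x+\theta\,h\big((1-\theta)g(x)/\theta\big).$$

This point lies in $C$, so it is also the projection onto $C$. For any $T:C\to C$, both algorithms therefore take the form

$$x_{n+1}=x_n+\alpha_n(Tx_n-x_n)+\beta_n(h(\tau_n)-x_n).\tag{5.2}$$

Here $\tau_n=(1-\mu_n)g(x_n)/\mu_n$ for (1.2), and $\tau_n=g(\gamma_nx_n+\alpha_nTx_n)/\beta_n$ for (1.3). If $\beta_n=0$, we put $\tau_n=\eta$.

**Step 3: two families of mappings.** Let $a_j=4^{-j}$. Let $b_j=a_j$ for even $j$ and $b_j=a_j/2$ for odd $j$. Define

$$R_j\xi(s,y,z)=\xi(s,\min\{y,a_j\},\min\{z,b_j\}).$$

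Each $R_j$ maps $C$ into $C$ and fixes $0$. It is nonexpansive because $\|\xi(s,y,z)\|$ is a nondecreasing function of $|y|$ and of $|z|$. Let $\mathcal T_i$ consist of the mappings

$$T=I+\sum_{j=1}^k\varepsilon_j(R_j-I),\qquad0<\varepsilon_j\le2^{-j},\quad k\ge1,\quad k\equiv i\pmod2.$$

Letting $\varepsilon_{k+1}\to0$ gives Lemma 2.4(a). We verify (b) with $\sigma_0=0$ and $\sigma_1=\sigma$.

Suppose that $x_n\to\bar x\in\mathrm{Fix}(T)=C\cap\{y\le a_k,\ z\le b_k\}$. The $y$- and $z$-coordinates of $h(\tau_n)-x_n$ are eventually at least $1$, so (5.2) forces $\beta_n\to0$. If $y(\bar x)<a_k$, then eventually $y(x_{n+1})\ge y(x_n)+\beta_n$, which is impossible. Thus $y(\bar x)=a_k$, and likewise $z(\bar x)=b_k$. Since $T$ preserves $s$,

$$s(x_{n+1})=(1-\beta_n)s(x_n)+\beta_ns(h(\tau_n)).\tag{5.3}$$

If $k$ is odd, then $g(\bar x)>0$. Hence $\tau_n\ge\eta$ eventually, where for (1.2) we use $\mu_n\to0$. By (5.1) and (5.3), $s(x_n)\to\sigma$.

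If $k$ is even, then near $\bar x$ the mappings $R_1,\dots,R_{k-1}$ are the identity, while $g(R_kx)\le g(x)$. So eventually

$$0\le g(x_{n+1})\le g(x_n)-\beta_n\min\{\tau_n,\eta\}.$$

It follows that $\sum_{\{n:\tau_n>\varepsilon\}}\beta_n<\infty$ for each $\varepsilon>0$. By (5.3) and Lemma 2.3,

$$\limsup|s(x_n)|\le\max_{0\le\tau\le\varepsilon}|s(h(\tau))|.$$

The right side tends to $|s(u_0)|=0$ as $\varepsilon\to0$. So $s(x_n)\to0$, and Lemma 2.4 supplies the required $T$.

Finally, suppose that $\beta_n=o(\alpha_n)$ and $x_n\to\bar x$. Then $\sum\alpha_n=\infty$, and (5.2) reads $x_{n+1}-x_n=\alpha_n(T\bar x-\bar x+o(1))$. This forces $T\bar x=\bar x$, which has been excluded. □

A different construction works for more norms and lets us prescribe the motion of the iterates. Call a schedule *regular* if

$$\sup_n\lambda_n<1,\qquad\sum\beta_n=\infty,\qquad\rho_n:=\frac{\beta_n}{\alpha_n+\beta_n}\ \text{ is nonincreasing with limit }0.$$

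One example is a constant $\lambda_n\in(0,1)$ with nonsummable $\mu_n\downarrow0$. Another is $\mu_n=1$ with nonsummable $1>\lambda_n\downarrow0$. Regular schedules satisfy $0<\beta_n\le\rho_n$.

For $z\in\mathbb R^m$, let $z^+$ and $z^-$ be the coordinatewise positive and negative parts, so that $z=z^+-z^-$. An *$m$-frame* in a uniformly convex space $X$ is an injective linear map $\xi:\mathbb R^m\times\mathbb R\times\mathbb R^m\to X$ with two properties. First, writing $|s|=\|\xi(s,0,0)\|$ for $s\in\mathbb R^m$, there are $r\in(1,2]$ and $c>0$ such that

$$\|\xi(s,y,z)\|^r\ge|s|^r+c|y|^r,\qquad\|\xi(s,0,z)\|^r\le|s|^r+c^{-1}|z|^r.\tag{5.4}$$

Second, for $K=\{\xi(s,y,z):z\ge0\}$,

$$P_K\xi(s,y,z)=\xi(s+z^-,y,z^+).\tag{5.5}$$

By (5.4), the $s$-directions are orthogonal to the $z$-directions. By (5.5), the projection nevertheless moves $s$ when it corrects $z$. This combination is impossible in a Hilbert space.

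**Lemma 5.2.** (a) *If $1<p<\infty$ and $p\ne2$, then $\ell_p^{3m+1}$ has an $m$-frame.*

(b) *A uniformly convex space has a $1$-frame if it has a non-Euclidean three-dimensional subspace $Y$ whose norm is $C^2$ away from $0$.*

*Proof.* (a) View the space as the $\ell_p$-sum of $\mathbb R$ and $m$ blocks $\mathbb R^3$, each carrying the uniform probability measure. With $t=1/(p-1)$, put

$$e=(1,1,1),\qquad v=(1,-1,0),\qquad w=\frac3{2-2^t}(1,1,-2^t).$$

Both $Jw$ and $w-e$ are nonzero multiples of $(1,1,-2)$. Let $\xi(s,y,z)$ have $i$th block $s_ie+yv+z_i(w-e)$ and last coordinate $y$.

Since $w\perp\mathrm{span}\{e,v\}$, projecting each block onto its half-space $\{z_i\ge0\}$ produces the right side of (5.5). That point belongs to $K$, so (5.5) holds.

Take $r=\min\{p,2\}$. The $i$th block has mean $s_i$ and mean square at least $s_i^2+\frac23y^2$. For $p<2$, Jensen's inequality gives $\|\xi(s,y,z)\|^p\ge|s|^p+|y|^p$. For $p>2$ it gives

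$$\|\xi(s,y,z)\|^2\ge\big\|(s_i^2+\tfrac23y^2)_i\big\|_{p/2}\ge|s|^2+\tfrac23y^2.$$

For the last step, apply a nonnegative norming functional of $(s_i^2)_i$. Its coordinates sum to at least one.

The second inequality in (5.4) follows from the estimate

$$\|x+x'\|^r\le\|x\|^r+r\|x\|^{r-2}\langle x',Jx\rangle+L\|x'\|^r\qquad(x\neq0),$$

valid in $\ell_p$ [18]. Indeed, $J\xi(s,0,0)$ is constant on each block, whereas $\xi(0,0,z)$ has mean zero on each block.

(b) The duality map of $Y$ is a homeomorphism onto $Y^*$ and is $C^1$ away from $0$. Let $U$ be the set of $e\neq0$ for which some $f\in Y^*$ satisfies $f(e)=0$ and $\langle J^{-1}f,Je\rangle\ne0$. By Lemma 2.1, $U$ is nonempty. It is open, since for $e'$ near $e$ we may replace $f$ by $f-f(e')Je'/\|e'\|^2$.

As $J(U)$ is open, Sard's theorem gives $e\in U$ at which $DJ(e)$ is invertible, and hence positive definite. Normalize so that $\|e\|=1$. On $\ker Je\setminus\{0\}$, the ratio $(\|e+x\|^2-1)/\|x\|^2$ is continuous, and it is positive by strict convexity. It tends to $1$ at infinity, and by Taylor's formula it lies between positive constants near $0$. By homogeneity,

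$$s^2+c_1\|x\|^2\le\|se+x\|^2\le s^2+c_2\|x\|^2,\qquad x\in\ker Je,$$

with $c_1,c_2>0$.

Let $w$ be the multiple of $J^{-1}f$ with $\langle w,Je\rangle=1$, and take $0\ne v\in\ker f\cap\ker Je$. Put $\xi(s,y,z)=se+yv+z(w-e)$. Since $v$ and $w-e$ form a basis of $\ker Je$, (5.4) holds with $r=2$. Since $w\perp\ker f=\mathrm{span}\{e,v\}$, so does (5.5). □

**Proposition 5.3.** *Let $\xi$ be an $m$-frame, and let $W:\mathbb R^m\times(0,\infty)\to[-1,1]^m$ be Lipschitz as a function of $(s,\log\rho)$. Then there are a compact polytope $C$, a nonexpansive $T:C\to C$ with $\mathrm{Fix}(T)=\xi([-1,1]^m\times\{0\}\times\{0\})$, a point $u$, and constants $\varepsilon,L>0$ with the following property.*

*For every regular schedule and every $x_0\in C$, the iterates $x_n=\xi(s_n,y_n,z_n)$ of* (1.3) *with $F=I-u$ satisfy $y_n\to0$, $z_n\to0$, and*

$$\big|s_{n+1}-s_n-\beta_n(W(s_n,\rho_n)-s_n)\big|\le L\beta_n\rho_n^{r-1}+\zeta_n,\tag{5.6}$$

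*where $\zeta_n\geq0$ and $\sum\zeta_n<\infty$. If $x_0\in\mathrm{Fix}(T)$, $\rho_0\le\varepsilon$, and $\sup\lambda_n\le\bar\lambda<1$, then $\sum\zeta_n\le L\rho_0(1-\bar\lambda)^{-2}$.*

*Proof.* **Step 1: the mapping.** Write $\mathbf 1=(1,\dots,1)$. Put $H(s,\rho)=\rho(\mathbf 1-W(s,\rho))$ and $H(s,0)=0$. Then $0\le H\le2\rho\mathbf 1$. Also, $H$ is Lipschitz in $\rho$ uniformly in $s$, and Lipschitz in $s$ with constant $O(\rho)$. For $0<\varepsilon\le1/2$ and $\bar y=\min\{y,1\}$, define

$$C=\xi\big([-1,1]^m\times[0,1/\varepsilon]\times[0,1]^m\big),\qquad u=\xi(-\mathbf 1,\ 1/\varepsilon,\ -2\cdot\mathbf 1),$$

$$T\xi(s,y,z)=G(s,\bar y),\qquad G(s,y)=\xi\big((1-\varepsilon y^r)s,\ 0,\ H(s,\varepsilon y)\big).$$

Then $T(C)\subset C$, and $\mathrm{Fix}(T)$ is as stated.

The map $G$ is Lipschitz on $[-1,1]^m\times[0,1]$, so it is differentiable almost everywhere. At an interior point of differentiability, the first component of $DG(s,y)(\sigma,\eta)$ is the convex combination

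$$(1-\varepsilon y^r)\sigma+\varepsilon y^r(-r\eta s/y).$$

The last component is $O(\varepsilon(y|\sigma|+|\eta|))$. By (5.4) and the convexity of $|\cdot|^r$,

$$\|DG(s,y)(\sigma,\eta)\|^r\le(1-\varepsilon y^r)|\sigma|^r+L_0\varepsilon|\eta|^r+L_0\varepsilon^r(y^r|\sigma|^r+|\eta|^r),$$

where $L_0$ does not depend on $\varepsilon$.

Fix $\varepsilon$ with $L_0\varepsilon^{r-1}\le1$ and $2L_0\varepsilon\le c$. The right side is then at most $|\sigma|^r+c|\eta|^r$. So $G$ is 1-Lipschitz for the norm $(|s|^r+c|y|^r)^{1/r}$ on its convex domain. By the first inequality in (5.4), $T$ is nonexpansive.

**Step 2: the recursion.** Set

$$\hat z_n=\gamma_nz_n+\alpha_nH(s_n,\varepsilon\bar y_n)-2\beta_n\mathbf 1.$$

By (5.5), the point $P_K(\gamma_nx_n+\alpha_nTx_n+\beta_nu)$ has coordinates

$$\begin{aligned}s_{n+1}&=(1-\beta_n-\alpha_n\varepsilon\bar y_n^r)s_n-\beta_n\mathbf 1+\hat z_n^-,\\ y_{n+1}&=\gamma_ny_n+\beta_n/\varepsilon,\\ z_{n+1}&=\hat z_n^+.\end{aligned}\tag{5.7}$$

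Since $0\le\hat z_n^-\le2\beta_n\mathbf 1$, this point lies in $C\subset K$. It is therefore the next iterate of (1.3).

**Step 3: the estimates.** From here on, implied constants do not depend on the schedule or on $x_0$. Let $\sup\lambda_n\le\bar\lambda<1$ and $d_n=|\varepsilon y_n-\rho_n|$. The identity $\varepsilon y_{n+1}-\rho_n=\gamma_n(\varepsilon y_n-\rho_n)$ gives $d_{n+1}\le\bar\lambda d_n+\rho_n-\rho_{n+1}$. Hence

$$\sum d_n\le\frac{d_0+\rho_0}{1-\bar\lambda},\tag{5.8}$$

and $y_n\to0$.

Once $\rho_n\le\varepsilon$, we have $|\varepsilon\bar y_n-\rho_n|\le d_n$. Since $\alpha_n\rho_n=\beta_n(1-\rho_n)$, it follows that

$$\begin{aligned}\alpha_nH(s_n,\varepsilon\bar y_n)&=\beta_n(1-\rho_n)(\mathbf 1-W(s_n,\rho_n))+O(d_n),\\ \alpha_n\bar y_n^r&=O(\beta_n\rho_n^{r-1}+d_n).\end{aligned}\tag{5.9}$$

As $\mathbf 1-W\le2\cdot\mathbf 1$, the first line yields

$$\|z_{n+1}\|_\infty\le\bar\lambda\|z_n\|_\infty+O(d_n).\tag{5.10}$$

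Thus $\sum|z_n|<\infty$.

Now substitute $\hat z_n^-=z_{n+1}-\hat z_n$ and (5.9) into (5.7). This gives (5.6) with $\zeta_n=O(d_n+|z_n|+|z_{n+1}|)$. The finitely many indices with $\rho_n>\varepsilon$ are absorbed into $\zeta_n$. In the last assertion there are no such indices, $d_0=\rho_0$, and $z_0=0$. So that assertion follows from (5.8) and (5.10). □

**Theorem 5.4.** *Let $X$ be uniformly convex, with a non-Euclidean three-dimensional subspace whose norm is $C^2$ away from $0$. For every regular schedule, there are a compact polytope $C$ and a nonexpansive $T:C\to C$ such that* (1.3), *with $F=I$, diverges from every starting point in $C$.*

*Consequently, let $X$ be uniformly convex, of dimension at least three, with a norm that is $C^2$ away from $0$. Then $X$ is a Hilbert space if and only if*

$$x_{n+1}=P_C\Big[\frac12\Big(1-\frac1{n+1}\Big)x_n+\frac12Tx_n\Big]$$

*converges for every compact convex $C$, every nonexpansive $T:C\to C$, and every $x_0\in C$.*

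*Proof.* Choose finite intervals of integers $I_1<I_2<\cdots$ such that

$$\sum_{n\in I_k}\beta_n\ge k,\qquad\max_{n\in I_{k+1}}\rho_n\le\tfrac12\min_{n\in I_k}\rho_n.$$

There is a function $W(\rho)\in[-1,1]$, Lipschitz in $\log\rho$, with $W(\rho_n)=(-1)^k$ for $n\in I_k$. Apply Lemma 5.2(b) and Proposition 5.3. If $I_k=[a,b)$, then (5.6) gives

$$|s_b-(-1)^k|\le2\exp(-k)+L\rho_a^{r-1}+\sum_{n\ge a}\zeta_n.$$

The right side tends to $0$ as $k\to\infty$. So $\{s_n\}$ clusters at both $1$ and $-1$.

By the parallelogram law, a non-Hilbert space of dimension at least three has a non-Euclidean three-dimensional subspace. The second assertion therefore follows from the first and from Proposition 4.2. □

In our last theorem the example is chosen before the schedule.

**Theorem 5.5.** *Let $1<p<\infty$, $p\ne2$, and consider* (1.3) *with $F=I$.*

(a) *Let $W:\mathbb R^m\to[-1,1]^m$ be Lipschitz, and let $\phi_t$ be the flow of $\dot s=W(s)-s$. There are a compact polytope $C\subset\ell_p^{3m+1}$, a nonexpansive $T:C\to C$, and an affine bijection $\iota:[-1,1]^m\to\mathrm{Fix}(T)$ with the following property. For every regular schedule and every $x_0\in C$, there are $s_n\in[-1,1]^m$ such that $\|x_n-\iota(s_n)\|\to0$ and, for each $D>0$,*

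$$\max_{\{k:\ 0\le t_k-t_n\le D\}}|s_k-\phi_{t_k-t_n}(s_n)|\longrightarrow0,\qquad\text{where }t_n=\sum_{i<n}\beta_i.$$

(b) *There are a compact polytope $C\subset\ell_p^7$, a nonexpansive $T:C\to C$, and $x_0\in C$ with the following property. For each $\bar\lambda<1$ there is $\rho_*>0$ such that, for every regular schedule with $\sup\lambda_n\le\bar\lambda$ and $\rho_0\le\rho_*$, the cluster set of $\{x_n\}$ is a nondegenerate ellipse.*

*Proof.* (a) Apply Lemma 5.2(a) and Proposition 5.3, and put $\iota(s)=\xi(s,0,0)-u$. The flow preserves the cube in forward time, and on the cube

$$\phi_\beta(s)=s+\beta(W(s)-s)+O(\beta^2).$$

Compare this with (5.6) and use $\beta_n\le\rho_n$. The discrete Gronwall inequality bounds the maximum by

$$L_D\Big(\rho_n^{r-1}+\sum_{k\ge n}\zeta_k\Big),$$

where $L_D$ does not depend on $n$. This tends to $0$.

(b) Identify $\mathbb R^2$ with $\mathbb C$, with modulus $|\cdot|_2$. In the construction of (a), take

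$$W(s)=\frac{1+i}2\cdot\frac s{\max\{|s|_2,1/4\}},\qquad x_0=\iota(1/2).$$

Write $R_n=|s_n|_2$. As long as $R_n\ge1/4$,

$$s_n+\beta_n(W(s_n)-s_n)=\frac{s_n}{R_n}\Big((1-\beta_n)R_n+\frac{\beta_n}2+i\frac{\beta_n}2\Big).\tag{5.11}$$

The modulus of the last factor exceeds its real part by at most $\beta_n^2/2$. So (5.6) gives

$$|R_{n+1}-\tfrac12|\le(1-\beta_n)|R_n-\tfrac12|+L'\beta_n\rho_n^{r-1}+L'\zeta_n,$$

with $L'$ independent of the schedule.

By Proposition 5.3 we can choose $\rho_*$ so that $L'\rho_0^{r-1}+L'\sum\zeta_n\le1/4$. Induction then gives $|R_n-\frac12|\le\frac14$ for all $n$, and Lemma 2.3 gives $R_n\to\frac12$.

By (5.11) and (5.6), the argument of $s_n$ changes at each step by $\beta_n(1+o(1))+O(\zeta_n)$. It therefore tends to infinity in steps that tend to zero. The cluster set of $\{x_n\}$ is thus $\iota(\{|s|_2=\frac12\})$. □

Part (a) says that the iterates form an asymptotic pseudotrajectory in the sense of Benaïm and Hirsch [19]. The form $W(s)-s$ is no restriction on a bounded region. Given a Lipschitz vector field $V$ on a bounded set $\Omega\subset\mathbb R^m$, put $W(s)=s+aV(s/a)$ on $a\Omega$ with $a>0$ small, then extend each coordinate of $W$ and truncate it to $[-1,1]$. Up to a dilation, every such field arises from (1.3) in $\ell_p$, $p\neq2$, with $F=I$.

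We do not settle whether the $C^2$ assumption or the regularity of the schedule can be removed from Theorem 5.4.
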